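# Fractional orders of the pushed-to-pulled transition in systems with repulsive interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cunden, Facchi, Ligabò and Vivo showed that the mean-field free energy of a Yukawa gas has a third-order singularity when a spherical wall starts to compress it. We study how far this extends to other interactions. In every dimension, and for every smooth radial trap with $\inf\Delta V>0$, a Bopp–Podolsky smearing of the Yukawa or Coulomb kernel over any sufficiently small length changes the order from $3$ to $5/2$. We compute the amplitude exactly. We then consider the harmonic trap and any kernel whose Fourier transform is positive and mildly regular. If the free gas fills a ball, the order is at most $3$. If its density is also bounded below near the edge, the order is at least $5/2$. Explicit repulsive kernels in this class attain every order in $[5/2,3]$.

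## 1. Introduction

The order of a phase transition is expected to survive changes in the microscopic details of a model. A much-studied example is the *pushed-to-pulled* transition, which occurs when a hard wall first touches a trapped gas of repelling particles. For the eigenvalues of Gaussian random matrices it is of third order [4, 5].

We work in the setting of Cunden, Facchi, Ligabò and Vivo [1]. A gas in $\mathbb R^d$, $d\ge1$, is a compactly supported probability measure $\rho$ with mean-field energy
$$\mathcal E[\rho]=\frac12\iint\Phi(x-y)\,d\rho(x)\,d\rho(y)+\int V\,d\rho .\tag{1}$$
The trap $V(x)=v(|x|)$ is continuous. The kernel is radial and solves $\mathrm D\Phi=\Omega_d\delta$, where $\Omega_d$ is the area of the unit sphere. If $\mathrm D$ has symbol $P(|k|)$, then $\widehat\Phi=\Omega_d/P$.

Let $\rho_\star$ minimise (1). We say that the gas *fills a ball* if the support of $\rho_\star$ is a closed ball $B_\star=B_{R_\star}$ and the Euler–Lagrange equation $\Phi*\rho_\star+V=\text{const}$ holds in its interior, in the sense of distributions. A wall at radius $R=R_\star-h$ costs the excess free energy
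$$F(R)=\inf_{\operatorname{supp}\rho\subset B_R}\mathcal E[\rho]-\mathcal E[\rho_\star].$$
The transition has *order* $\alpha$ if $F\asymp h^\alpha$ as $h\downarrow0$.

Order $3$ was established for radial convex traps and $\mathrm D=-a^2\Delta+m^2$ in [1, 2, 3]. Kethepalli et al. [6] found it for harmonically trapped Riesz kernels $|x|^{-s}$ on the line, $-2<s<1$. For $s>1$ they obtained $2+1/s$, but there the energy is a non-quadratic functional, not of the form (1). Li and Wang [7] recently treated Riesz gases against a flat wall in $d\geq 2$. Their exponents reflect the fact that the wall touches the gas at one point. When the gas fills a ball, each column normal to the wall still has a cubic cost.

The authors of [1] call for a theory covering the widest possible class of repulsive interactions. Is the order of (1) always $3$ when a sphere compresses a ball of positive density? It is not, already for operators of degree two in $\Delta$.

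**Theorem 1.** *Let $a>0$, $m\ge0$, and let $V$ be smooth and radial with $\inf\Delta V>0$. For every sufficiently small $\ell>0$, the gas with*
$$\mathrm D=(-a^2\Delta+m^2)(1-\ell^2\Delta)\tag{2}$$
*fills a ball. The measure $\rho_\star$ consists of a smooth positive density, with edge value $\rho_e>0$, and a charge $q>0$ spread uniformly on $\partial B_\star$. As $h\downarrow0$,*
$$F(R)\sim\frac{2}{15}\,\frac{q^{5/2}\,h^{5/2}}{a^2\ell^2R_\star^{d-1}\,(\Omega_dR_\star^{d-1}\rho_e)^{1/2}} .\tag{3}$$

For $d=3$, $a=1$, $m=0$ the kernel is $(1-e^{-r/\ell})/r$. This is the Bopp–Podolsky potential [9], which is also a standard effective interaction in plasmas [10].

The exponents $5/2$ and $3$ are extreme in a large class of kernels. Assume that $P\in C^2(0,\infty)$ is positive and
$$k|P'(k)|+k^2|P''(k)|\le CP(k),\qquad \int_0^1\frac{k^{d+1}}{P(k)}\,dk<\infty .\tag{H}$$
This includes the kernels of [1], the kernels (2), and all Riesz kernels with $-2<s<d$.

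**Theorem 2.** *Assume (H), let $V$ be smooth and radial, and suppose that the gas fills a ball. The following bounds hold for small $h$, with constants $c,C>0$.*

1. *If $V=|x|^2/2$, then $F\ge ch^3$.*
2. *If $\rho_\star$ dominates a positive multiple of Lebesgue measure on some shell $R'<|x|<R_\star$, then $F\le Ch^{5/2}$.*
3. *If $\rho_\star(\partial B_\star)=0$ and, on such a shell, $\rho_\star$ has a density comparable to $(R_\star-|x|)^{b-1}$ for some $b>0$, then $F\le Ch^3$.*

**Theorem 3.**

1. *Let $V=|x|^2/2$, $\frac12<\tau<1$, $0<\ell<\frac12$ and*
$$\mathrm D=-\Delta\,\big(1+(-\ell^2\Delta)^\tau-\ell^2\Delta\big).\tag{4}$$
*The kernel is radially decreasing and satisfies (H). The gas fills a ball with density bounded below, and $F\sim Ch^{2+1/(3-2\tau)}$ with $C>0$.*
2. *Let $\mathrm D=-\Delta(1-\Delta)$ and $b>0$. There is a strictly convex radial trap of class $C^3$, smooth if $b$ is an integer, for which the gas fills a ball and $F\sim Ch^{2+1/(1+b)}$ with $C>0$.*

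Consider now the harmonic trap and all kernels satisfying (H) whose gas fills a ball with density bounded below near the edge. The three theorems and the Coulomb case [2] show that **the set of orders in this class is exactly $[5/2,3]$**, in every dimension. Theorem 3(2) with $b=2$ shows that Theorem 2(2) needs its hypothesis on the density.

## 2. Constrained equilibrium problem

We never solve the constrained problem. Instead we express $F$ as a distance.

Up to an additive constant, (1) reads
$$\mathcal E[\rho]=\frac1{2(2\pi)^d}\int\widehat\Phi\,\big(|\hat\rho|^2-\mathbf 1_{|k|\le1}\big)\,dk+\int V\,d\rho ,$$
and we take this as the definition under (H). By strict convexity a minimiser is unique, hence radial. All distributions below are real, and *neutral* means of total mass zero. Put
$$\|\sigma\|^2=\frac1{(2\pi)^d}\int\widehat\Phi\,|\hat\sigma|^2dk,\qquad [\sigma,\sigma']=\frac1{(2\pi)^d}\int|k|^2\widehat\Phi\,\hat\sigma\,\overline{\hat\sigma'}\,dk,\qquad[\sigma]^2=[\sigma,\sigma].$$
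If $\rho$ has finite energy and $\sigma=\rho-\rho_\star$, then
$$\mathcal E[\rho]-\mathcal E[\rho_\star]=\tfrac12\|\sigma\|^2+L(\sigma),\qquad L(\sigma)=\frac1{(2\pi)^d}\int\widehat\Phi\,\hat\rho_\star\operatorname{Re}\hat\sigma\,dk+\int V\,d\sigma .\tag{5}$$
On neutral test functions, $L$ is integration against $U=\Phi*\rho_\star+V$.

Let $w(k)=1/P(\max\{|k|,1\})$. For $j=0,1,2$, let $H_j$ be the space with norm $\|\sigma\|_j^2=\int w\,(1+|k|^2)^j|\hat\sigma|^2dk$. Let $T_t$ be the push-forward by $x\mapsto e^{-t}x$. Fix a smooth radial probability density $\beta$ supported in $B_1$, and write $\beta_t=t^{-d}\beta(\cdot/t)$.

**Lemma 1.** *Assume (H).*

*(a) Multiplication by a test function is bounded on $H_j$, and $T_t$ is a strongly continuous group on $H_j$. An element of $H_j$ supported in $B_\star$ is a limit of test functions of the same mass supported in the interior of $B_\star$.*

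*(b) For distributions supported in a fixed ball, $[\sigma]\asymp\|\sigma\|_1$. For neutral ones, $\|\sigma\|$ and the first term of $L(\sigma)$ are $O(\|\sigma\|_0)$.*

*Proof.* By (H), $w(k+k')\le(1+|k'|)^Cw(k)$ and $w(e^tk)\le e^{C|t|}w(k)$. The first bound and Young's inequality control multiplication, with a norm bounded by a Schwartz seminorm of the test function. The second bounds $T_t$ locally uniformly, and continuity follows by density. For the approximation use $\beta_{t'}*T_t\sigma$ with $t'\ll t\to0$.

If $\sigma$ is supported in a fixed ball, $\hat\sigma(k)$ is its pairing with a cutoff of $e^{-ik\cdot x}$. Hence $\hat\sigma$ and its derivatives are $O(\|\sigma\|_0)$ on $|k|\le1$. For neutral $\sigma$ this gives $|\hat\sigma|\le C|k|\|\sigma\|_0$ and $|\operatorname{Re}\hat\sigma|\le C|k|^2\|\sigma\|_0$ there. With (H), this proves $[\sigma]\le C\|\sigma\|_1$ and the two bounds for neutral $\sigma$.

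Finally, suppose $\|\sigma_n\|_1=1$ and $[\sigma_n]\to0$. The part of $\|\sigma_n\|_1$ coming from $|k|\ge1$ tends to zero. On $|k|\le1$ the $\hat\sigma_n$ are equicontinuous and tend to zero in measure, hence uniformly. This is a contradiction. ∎

We use the lemma in two ways. First, let $\rho_\star$ be a radial candidate of finite energy with support $B_\star$. Suppose that $U$ is continuous, constant on $B_\star$ and not smaller outside. Mollification gives $L(\sigma)=\int U\,d\sigma\ge0$ in (5), so the candidate is the minimiser and fills a ball.

Second, if the gas fills a ball, then $L(\sigma)=0$ for every competitor supported in $B_\star$. Indeed, the approximants in (a) converge both in $H_0$ and weakly as measures. Therefore
$$F(R)=\frac12\inf\big\{\|\rho-\rho_\star\|^2:\ \rho\text{ a probability measure on }B_R\big\}.\tag{6}$$

## 3. Smeared Yukawa interaction

### The cost of compression

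For symbols growing like $k^4$, the asymptotics of (6) can be read off from the edge of $\rho_\star$. Let $M(t)=\rho_\star\{|x|\ge R_\star-t\}$ be the mass within depth $t$.

**Proposition 1.** *Assume (H), with $P$ bounded near $0$ and $P(k)/k^4\to\kappa\in(0,\infty)$ as $k\to\infty$. Suppose that the gas fills a ball and that*
$$M(t)=q+\gamma t^b+o(t^b)\quad(t\downarrow0),\qquad q,\gamma,b>0 .$$
*Then*
$$F(R)\sim\frac{(1+b)^2}{4(2+b)(3+2b)}\,\frac{q^2h^2g}{\kappa R_\star^{d-1}},\qquad g=\Big(\frac{(1+b)(3+b)\,qh}{2b\gamma}\Big)^{1/(1+b)} .\tag{7}$$

The trial state below has a charge on the wall, an empty gap, and then the bulk. Such gaps are known in swarm equilibria [11] and in one-dimensional Riesz gases [6]. The reduction to a one-dimensional $L^2$ problem is akin to the column calculation of [7].

*Proof.* Put $\omega=(3+b)/(2b)$ and $\theta=qh/g$. Then $g\to0$, $\theta\to0$ and $\gamma g^b=(1+b)\omega\theta$. On $[0,1]$ define
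$$W(u)=1-(1+\omega)u+\omega u^{1+b}.$$
This function is strictly convex, with $W(0)=1$ and $W(1)=0$. Direct integration gives
$$\int_0^1uW=0,\qquad I:=\int_0^1W^2=\int_0^1W+\omega\int_0^1u^{1+b}W=\frac{(1+b)^2}{2(2+b)(3+2b)} .$$
We must show that the infimum in (6) is $(I+o(1))\,q^2h^2g/(\kappa R_\star^{d-1})$.

*Upper bound.* Remove all mass at depth at most $g$. Replace it by uniform charges $q_1$ at depth $h$ and $q_2$ at depth $g$, where
$$q_1=\frac1{g-h}\int_0^gM=q+(1+\omega+o(1))\theta,\qquad q_2=M(g)-q_1=\Big(\frac{1+b}2+o(1)\Big)\theta .$$
Both are positive, so the result is a probability measure $\rho$ on $B_R$.

In the depth variable, $\sigma=\rho_\star-\rho$ is the second derivative of the continuous function
$$S(t)=\Big(\int_0^tM-q_1(t-h)_+\Big)\mathbf 1_{0\le t\le g}.$$
We have $S=O(h)$ on $[0,h]$, and $S(gu)=qh\,(W(u)+o(1))$ uniformly for $h/g\le u\le1$. Hence $\psi(x)=S(R_\star-|x|)/(\Omega_d|x|^{d-1})$ satisfies
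$$\|\psi\|_{L^2}^2=\frac{(I+o(1))\,q^2h^2g}{\Omega_dR_\star^{d-1}} .$$

For a test function $f$ we have $\int f\,d\sigma=\int\psi\,\partial_r^2f\,dx$. That is,
$$\sigma=\Delta\psi+(d-1)\operatorname{div}(x\psi/|x|^2).$$
On $|k|\le K$ this gives $|\hat\sigma|^2\le C_K|k|^2\|\psi\|_{L^1}^2\le C_K'|k|^2g\|\psi\|_{L^2}^2$. These frequencies contribute $o(\|\psi\|^2_{L^2})$ to $\|\sigma\|^2$. By Plancherel's theorem the others contribute at most
$$\sup_{k>K}\frac{\Omega_dk^4}{P(k)}\,(1+C/K)^2\,\|\psi\|_{L^2}^2 .$$
Letting $h\to0$ and then $K\to\infty$ proves the upper bound.

*Lower bound.* For $u\in\mathbb R$ let $Z(u)=\int_0^1(u'-u)_+W(u')\,du'$. Then $Z''=W\mathbf 1_{(0,1)}$, $Z=0$ on $[1,\infty)$, and $Z(u)=-u\int_0^1 W$ for $u\le0$.

The function $W$ changes sign once, from positive to negative, at some $u_0$. On $[u_0,1]$, $Z$ is concave with $Z(1)=Z'(1)=0$. On $[0,u_0]$ it is convex with nonpositive end values. Thus $Z\le0$ on $[0,\infty)$.

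Let $f(x)$ be $Z((R-|x|)/g)$ times a fixed nonnegative cutoff equal to $1$ near $B_\star$. Then $f\le0$ on $B_R$. So for every competitor $\rho$,
$$\begin{aligned}\int f\,d(\rho_\star-\rho)&\ge\int f\,d\rho_\star=qZ(-h/g)-\int_0^\infty\big(M(gu)-q\big)Z'(u-h/g)\,du\\&=\theta\int_0^1W+\frac{\gamma g^b}{1+b}\int_0^1u^{1+b}W+o(\theta)=(I+o(1))\,\theta .\end{aligned}$$

On a fixed compact set containing its support, $f=O(1/g)$ and $\Delta f=g^{-2}Z''((R-|x|)/g)+O(1/g)$. For every $\kappa'>\kappa$ we have $P\le\kappa'k^4+C_{\kappa'}$. Consequently
$$\frac1{(2\pi)^d}\int\frac{|\hat f|^2}{\widehat\Phi}\,dk\le(I+o(1))\,\kappa R_\star^{d-1}g^{-3}.$$
The Cauchy–Schwarz inequality now gives $\|\rho-\rho_\star\|^2\ge(I+o(1))\,\theta^2g^3/(\kappa R_\star^{d-1})$, uniformly in $\rho$. ∎

### The free gas

*Proof of Theorem 1.* Write $\mathrm D_0=-a^2\Delta+m^2$, with kernel $\Phi_0(x)=\varphi(|x|)$. Let $\chi$ be the decaying Green function of $1-\ell^2\Delta$. Then $\Phi=\Phi_0*\chi$, which is radially decreasing. The Bessel formula
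$$-\frac{\chi'(r)}{\chi(r)}=\frac1\ell\,\frac{K_{d/2}(r/\ell)}{K_{d/2-1}(r/\ell)}$$
shows that $-\ell\chi'/\chi\ge1$, with limit $1$ as $r/\ell\to\infty$. Likewise, if $m>0$, then $\vartheta=-\varphi/\varphi'$ lies in $(0,a/m]$.

Our candidate for the free gas is the *pushed* Yukawa gas of [1] in the modified trap $V_\ell=V-\ell^2\Delta V$, whose profile we call $v_\ell$. With $\varsigma_R$ the uniform probability measure on $\partial B_R$, set
$$\rho=\Omega_d^{-1}\mathrm D_0(\mu-V_\ell)\mathbf 1_{B_R}+q\,\varsigma_R,$$
where $q=q(R)$ and $\mu=\mu(R)$ solve the linear system of [1]:
$$q+a^2R^{d-1}v_\ell'(R)+m^2\!\int_0^R(\mu-v_\ell)r^{d-1}dr=1,\qquad \mu=v_\ell(R)+\vartheta(R)\Big(v_\ell'(R)+\frac{q}{a^2R^{d-1}}\Big).$$
If $m=0$, drop the second equation and take $\mu=0$.

The first equation says that $\rho$ has mass one. If $m>0$, continue $\mu-V_\ell$ outside $B_R$ continuously by a multiple of $\varphi$. The second equation says that $\mathrm D_0$ maps this function to $\Omega_d\rho$. Hence $\Phi_0*\rho=\mu-V_\ell$ in $B_R$.

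Eliminating $\mu$ at $\ell=0$ shows that $q(R)$ then has the sign of
$$1-\Big(a^2+\frac{m^2\vartheta R}d\Big)R^{d-1}v'(R)-m^2\int_0^R\big(v(R)-v(r)\big)r^{d-1}dr .$$
Since $v'(0)=0$ and $v'(r)\ge cr$, this is positive at some small $R_1$ and negative at some large $R_2$.

Define $n=\Omega_d^{-1}\mathrm D_0(\mu-V)$ on all of $\mathbb R^d$. Let $\tilde n$ equal $n$ in $B_R$ and $n(R)\chi(r)/\chi(R)$ outside. Then $(1-\ell^2\Delta)\tilde n=\rho$, that is $\tilde n=\chi*\rho$, exactly when
$$q(R)=\Omega_dR^{d-1}\ell^2\Big(n'(R)-n(R)\frac{\chi'(R)}{\chi(R)}\Big).\tag{8}$$
On $[R_1,R_2]$ the right side is $O(\ell)$, and the left side converges uniformly to its value at $\ell=0$. So for small $\ell$, (8) has a solution $R_\star\in[R_1,R_2]$. Fix it.

Now $q=O(\ell)$, so $\mu>v(R_\star)$ if $m>0$. Let $\Lambda=\{V\le\mu\}$ if $m>0$, and $\Lambda=\mathbb R^d$ if $m=0$. Then $B_\star\subset\Lambda$ and $n\ge a^2\inf\Delta V/\Omega_d$ on $\Lambda$. Also, $n$ and its derivatives are locally bounded uniformly in $\ell$. For small $\ell$ it follows that:

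- the bulk density $(1-\ell^2\Delta)n$ is positive on $B_\star$;
- $q>0$, by (8);
- $\tilde n\le n(R_\star)e^{-(r-R_\star)/\ell}\le n$ on $\Lambda\setminus B_\star$.

Thus $\rho$ is a probability measure. It has finite energy because $\tilde n\in L^2$.

The function $U=\Phi*\rho+V-\mu$ is radial and $C^1$, and $\mathrm D_0U=\Omega_d(\tilde n-n)$ vanishes in $B_\star$. If $m>0$, we also have $(1-\ell^2\Delta)U=0$ there. As $\ell<a/m$, this forces $U=0$ in $B_\star$. If $m=0$, then $U$ is constant in $B_\star$, and we subtract this constant.

On $\Lambda\setminus B_\star$ we have $a^2\Delta U-m^2U\ge0$, with $U=U'=0$ at $R_\star$. Integrating twice gives a Volterra equation with nonnegative kernel and source, so $U\ge0$ there. Outside $\Lambda$ we have $m>0$, so $\Phi>0$ and $U>V-\mu>0$.

By Section 2, $\rho=\rho_\star$ and the gas fills a ball. Proposition 1 with $b=1$, $\kappa=a^2\ell^2$ and $\gamma=\Omega_dR_\star^{d-1}\rho_e$ gives (3). ∎

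For example, take $\Phi=(1-e^{-r/\ell})/r$ and $V=|x|^2/2$ in $d=3$. Then $n=3/(4\pi)$ is constant, and the argument works for every $\ell>0$. It yields
$$R_\star=(1+\ell^3)^{1/3}-\ell,\qquad F(R)\sim\frac{2\,(1-R_\star^3)^{5/2}}{15\sqrt3\,\ell^2R_\star^3}\,h^{5/2}.$$

Free minimisers made of a ball and a charged sphere were found earlier by Chafaï, Saff and Womersley [8, Theorem 1.2]. They treat the Riesz kernel $s=d-4$ in subquadratic power traps, without a wall.

## 4. General interaction

Could another kernel give an order below $5/2$, or above $3$? We now prove Theorem 2. Throughout this section its general hypotheses hold and $\rho=\rho_\star$.

We use the logarithmic depth $z=\log(R_\star/|x|)$, in which $T_t$ is translation by $t$. Fix a small $z_0>0$. Let $\zeta(z)$ be smooth and nonincreasing, equal to $1$ for $z\le z_0$ and to $0$ for $z\ge2z_0$. Put $\eta=\zeta\rho$.

The generator of $T_t$ is $A\sigma=\operatorname{div}(x\sigma)$. For $\sigma\in H_{j+1}$ supported in a fixed ball,
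$$T_t\sigma-\sigma=\int_0^tAT_{t'}\sigma\,dt',\qquad\|A\sigma\|_j\le C\|\sigma\|_{j+1}.\tag{9}$$

The next lemma gains one and a half derivatives over finite energy. The first derivative comes from difference quotients, as in Frehse [12]. The remaining half comes from comparison with a displaced minimiser, an idea of Savaré [13]. The coefficient $\Pi$ is a Pohozaev term in the spirit of [14].

**Lemma 2.** *We have $\rho\in H_1$ and*
$$[\rho,\sigma]=\sigma(\Delta V)\quad\text{for all }\sigma\in H_1\text{ supported in }B_\star .\tag{10}$$
*Moreover, for some $\Pi\ge0$,*
$$[T_t\rho-\rho]^2=\Pi t+O(t^2)\qquad(t\downarrow0).\tag{11}$$
*If $V=|x|^2/2$, then $\Pi>0$.*

*Proof.* Write $\nabla_y\sigma=\sigma(\cdot-y)-\sigma$. Minimality gives $L\ge0$ in (5), and symmetry gives $\int\nabla V\,d\rho=0$. Hence
$$\tfrac12\|\nabla_y\rho\|^2\le\int\big(V(x+y)-V(x)\big)\,d\rho(x)=O(|y|^2).$$
By Fatou's lemma $[\rho]<\infty$. For a test function $f$ supported inside $B_\star$, the equation $L(\Delta f)=0$ is (10). Lemma 1 extends it to all $\sigma$.

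Introduce the finite measure $d\nu=(2\pi)^{-d}|k|^2\widehat\Phi\,|\hat\rho|^2dk$. For $t\ge0$, (10) gives
$$[T_t\rho-\rho]^2=e^{(d+2)t}\int\frac{P(|k|)}{P(e^t|k|)}\,d\nu-2\int\Delta V(e^{-t}x)\,d\rho(x)+[\rho]^2 .$$
By (H) the right side is $C^2$ in $t$. It vanishes at $t=0$, which proves (11).

Now let $V=|x|^2/2$ and suppose $\Pi=0$. By (11) and Fatou's lemma, $A\rho\in H_1$. Since $\rho$ is radial, $|\widehat{A\rho}|=|k||\nabla\hat\rho|$, so $x_i\rho\in H_2$ for every $i$. As $\zeta$ vanishes near the origin,
$$\eta=\sum_i\frac{\zeta x_i}{|x|^2}\,x_i\rho\in H_2 .$$

For small $y$, the distribution $\nabla_{-y}\nabla_y(\rho-\eta)$ is neutral and supported in $B_\star$. Since $\Delta V$ is constant, (10) gives $[\nabla_y\rho,\nabla_y(\rho-\eta)]=0$. Thus $[\nabla_y\rho]\le[\nabla_y\eta]\le C|y|$, and so $\partial_i\rho\in H_1$.

But $[\partial_i\rho,f]=-[\rho,\partial_if]=0$ for every test function $f$ supported inside $B_\star$. By Lemma 1 we may let $f\to\partial_i\rho$. Then $\nabla\rho=0$, which is impossible. ∎

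*Proof of Theorem 2(1).* Let $J(t)=\int\min\{1,t^2|k|^2\}\,d\nu$. We use the elementary bounds
$$1-\hat\beta(k)\asymp\min\{1,|k|^2\},\qquad|k||\hat\beta(k)|\le C\min\{1,|k|\}.$$
They give $\|\rho-\beta_t*\rho\|_1^2\le CJ(t)$ and $t^2\|\beta_t*\rho\|_2^2\le C(J(t)+t^2)$. Apply $T_t-1$ to these two parts of $\rho$, using (9) for the second. With Lemma 2,
$$ct\le[T_t\rho-\rho]^2\le C\big(J(t)+t^2\big).$$
Hence $J(t)\ge c't$ for small $t$.

Let $\rho'$ be a probability measure on $B_R$ of finite energy, and let $\sigma=\rho'-\rho$. Both $\beta_h*\rho'$ and $\rho$ have mass one and are supported in $B_\star$. By (10), $[\rho,\beta_h*\rho']=d=[\rho]^2$. Therefore
$$[\rho,\beta_h*\sigma]=\int\big(1-\hat\beta(hk)\big)\,d\nu\ge cJ(h).$$
On the other hand, by Cauchy–Schwarz,
$$[\rho,\beta_h*\sigma]\le\|\sigma\|\Big(\int|k|^2\hat\beta(hk)^2d\nu\Big)^{1/2}\le\frac Ch\,\|\sigma\|\,J(h)^{1/2}.$$
So $\|\sigma\|^2\ge ch^2J(h)\ge c'h^3$, and (6) concludes the proof. ∎

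*Proof of Theorem 2(2) and 2(3).* We have
$$T_t\eta-\eta=\zeta\,(T_t\rho-\rho)+\big(\zeta(z-t)-\zeta(z)\big)T_t\rho .$$
By Lemmas 1 and 2, $\|T_t\eta-\eta\|_1\le Ct^{1/2}$. Inserting this in (9) gives
$$\|T_t\eta-\eta-tA\eta\|\le Ct^{3/2}.\tag{12}$$

The wall lies at depth $\varepsilon=\log(R_\star/R)\asymp h$. For $2\varepsilon\le g<z_0/2$ define
$$Y=\frac1g\int_g^{2g}T_t\eta\,dt,\qquad\lambda=\frac{\varepsilon}{3g/2-\varepsilon}\le\frac\varepsilon g,\qquad\rho'=(1-\zeta)\rho+(1+\lambda)T_\varepsilon\eta-\lambda Y .$$
The signed measure $\rho'$ has mass one and is supported in $B_R$. The choice of $\lambda$ cancels the terms in $A\eta$, so (12) yields
$$\|\rho'-\rho\|^2\le C\big(\varepsilon^{3/2}+\lambda g^{3/2}\big)^2\le C'\varepsilon^2g .\tag{13}$$

It remains to choose $g$ so that $\rho'\ge0$. Regard radial measures as measures in $z$, and take $z_0$ so small that the hypothesis on $\rho$ holds for $0<z<3z_0$. The measure $Y$ lives on $g\le z<3z_0$ and has density
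$$Y(z)=g^{-1}\eta\big([z-2g,z-g]\big).$$
On this range $z/2\le z-\varepsilon\le z$ and $1-\zeta(z)+\zeta(z-\varepsilon)\ge1$.

In case (2), it follows that $(1-\zeta)\rho+T_\varepsilon\eta\ge c\,dz$ on this range, while $\lambda Y\le\varepsilon/g^2$. Take $g=(\varepsilon/c)^{1/2}$. Then (13) gives $F\le Ch^{5/2}$.

In case (3), $(1-\zeta)\rho+T_\varepsilon\eta\ge cz^{b-1}dz$ on this range. Treating $z\le4g$ and $z>4g$ separately gives $Y(z)\le Cz^{b-1}$. Neither constant depends on $g$ or $\varepsilon$. Take $g=K\varepsilon$ with $K=\max\{2,C/c\}$. Then (13) gives $F\le C'h^3$. ∎

## 5. Interpolating interactions

To fill the interval between the two bounds, we need a surface charge next to a bulk density that diverges at the edge. The fractional term in (4) produces this.

*Proof of Theorem 3(1).* Let $\mathcal L=1+(-\ell^2\Delta)^\tau-\ell^2\Delta$. Its Green function $\chi_\tau=\int_0^\infty e^{-t\mathcal L}\delta\,dt$ is a probability density, being a mixture of convolutions of Gaussian and stable densities. Since $\Delta\Phi=-\Omega_d\chi_\tau$, Gauss's law shows that $\Phi$ is radially decreasing. The symbol clearly satisfies (H), and $P(k)\sim\ell^2k^4$.

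*The free gas.* Let $\operatorname{cap}(R)$ be the minimum of $\langle u,\mathcal Lu\rangle$ over $u\in W^{1,2}(\mathbb R^d)$ with $u\ge1$ on $B_R$. The minimiser is unique and radial. Truncation does not increase the form, so $0\le u\le1$.

By the variational inequality, $e=\mathcal Lu$ is a positive measure on $B_R$. Its mass is $\operatorname{cap}(R)$. Indeed, if a test function $f$ equals $1$ on $B_R$, both $\pm(f-u)$ are admissible variations.

Rescaling competitors shows that $\operatorname{cap}$ is continuous, and $\operatorname{cap}(R)\ge|B_R|$. Also $\mathcal L\le2(1-\ell^2\Delta)$. Hence $\operatorname{cap}(0+)=0$ for $d\ge2$. For $d=1$, the competitor $e^{(R-|x|)/\ell}$ gives $\operatorname{cap}(0+)\le4\ell<\Omega_1$. We can therefore choose $R_\star$ with $\operatorname{cap}(R_\star)=\Omega_d/d$.

Put $\rho_\star=(d/\Omega_d)\,e$. This probability measure has finite energy because $e\in W^{-1,2}$. Its effective potential satisfies $\Delta U=d(1-u)$, so $U$ is constant on $B_\star$ and nondecreasing outside. In the open ball $u=1$, and $e$ has the locally bounded density
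$$e(x)=1+c_1\int\frac{1-u(y)}{|x-y|^{d+2\tau}}\,dy\ \ge\ 1,\qquad c_1>0 .\tag{14}$$
Thus $\rho_\star$ is the minimiser, and it fills a ball with density bounded below.

*The edge.* The multiplier of $(-\ell^2\Delta)^\tau\mathcal L^{-1}$ is the Fourier transform of an integrable function. To see this, split it smoothly into dyadic pieces $|k|\asymp2^j$. Their inverse transforms have $L^1$ norms $O(\min\{2^{2\tau j},2^{(2\tau-2)j}\})$, which are summable.

It follows that $-\ell^2\Delta u$ differs from $e$ by an integrable function. So $r^{d-1}u'(r)$ has bounded variation, and it vanishes for $r<R_\star$. In particular $u$ is Lipschitz, $p=-u'(R_\star+)\ge0$ exists, and
$$q:=\rho_\star(\partial B_\star)=d\,\ell^2R_\star^{d-1}p .$$

In (14), take $x$ at depth $t$ on the first axis and substitute $y=x+t\xi$. Then $(1-u(y))/t\to p(\xi_1-1)_+$, and this quotient is bounded by $C|\xi|\mathbf 1_{|\xi|\ge1}$. Since $2\tau>1$, dominated convergence gives
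$$e(x)=(c_2p+o(1))\,t^{1-2\tau},\qquad c_2>0 .\tag{15}$$

We claim that $p>0$. Otherwise $Q(r)=\rho_\star(B_r)$ is continuous. Since $|k|^2\widehat\Phi\le\Omega_d/(\ell^2|k|^2)$, the form $[\cdot]^2$ is at most $\ell^{-2}$ times the Coulomb form. By Gauss's law,
$$[T_t\rho_\star-\rho_\star]^2\le\ell^{-2}\int_0^{R_\star}\big(Q(e^tr)-Q(r)\big)^2r^{1-d}\,dr .$$
For $r\le R_\star/2$ the increment of $Q$ is $O(tr^d)$. For $r\ge R_\star/2$ it is uniformly $o(1)$, and its integral is $O(t)$ by monotonicity. So the right side is $o(t)$, contradicting $\Pi>0$ in Lemma 2.

Hence $q>0$, and (15) gives $M(t)=q+\gamma t^{2-2\tau}(1+o(1))$ with $\gamma>0$. Proposition 1 with $b=2-2\tau$ finishes the proof. ∎

*Proof of Theorem 3(2).* Let $\chi$ be the Green function of $1-\Delta$, and let $f_b$ be the probability density proportional to $(1-|x|^2)^{b-1}$ on $B_1$. For small $\epsilon>0$ set
$$\rho=(1-\epsilon)\varsigma_1+\epsilon f_b,\qquad\tilde n=\Omega_d\,\chi*\rho .$$

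In $B_1$, the function $\chi*\varsigma_1$ is a positive regular radial solution of $\Delta u=u$, so its derivative is positive for $r>0$. The radial function $\chi*f_b$ is smooth in the open ball and has integrable Laplacian, so it is $C^1$. For small $\epsilon$, therefore, $(r\tilde n)'>0$ on $[0,1]$ and $\tilde n'(1-)>0$. Outside $B_1$, $\tilde n$ is a positive multiple of $\chi$ and decreases. In particular $\tilde n\in L^2$, so $\rho$ has finite energy.

Extend $\tilde n|_{[0,1]}$ to a $C^1$ function $n$ that increases on $[1,\infty)$. If $b$ is an integer, the radial equation shows that $\tilde n$ is smooth up to $r=1$, and we take $n$ smooth. Let $V$ be a regular radial solution of $\Delta V=n$.

Then $V\in C^3$, and $(r^dv'')'=r^{d-1}(rn)'>0$, so $V$ is strictly convex. Moreover $\Delta U=n-\tilde n$ vanishes in $B_1$ and is nonnegative outside. Thus $\rho=\rho_\star$ fills a ball, and Proposition 1 applies with the given $b$. ∎

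## 6. Surface charge and order parameter

This section interprets the results; it is not used in the proofs.

For the Yukawa gas of [1], a surface charge is present only in the pushed phase, and its square gives the pressure. In Theorems 1 and 3 the surface is already charged in the pulled phase, where the wall does no work. Surface charge alone therefore no longer identifies the pushed phase. The mean force during compression, $F/h$, still vanishes at the transition. For (2) it does so like $h^{3/2}$ instead of $h^2$.

The exponent comes from a balance of dipole moments. Moving the charge $q$ inwards by $h$ creates a moment $qh$, which would cost energy of order $h^2$. The gas cancels it by moving bulk charge outwards. Because the density cannot become negative, a layer of width $g$ supplies a moment of order at most $\gamma g^{1+b}$. Hence $g\asymp h^{1/(1+b)}$, and the remaining cost is $h^2g$. The cubic law corresponds to a disturbed layer whose width is comparable to the displacement of the wall.

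By (8), $q\sim\ell\,\Omega_dR_\star^{d-1}\rho_e$ as $\ell\to0$, so the right side of (3) has size $\ell^{1/2}h^{5/2}$. This suggests a crossover to the cubic law at $h\approx\ell$. We have not proved asymptotics uniform in $h/\ell$.

## 7. Conclusions

The third order found in [1] is insensitive to the range of the Yukawa interaction, but an arbitrarily short smearing of its core changes the order to $5/2$. For kernels satisfying (H) in the harmonic trap, a gas that fills a ball always obeys $F\ge ch^3$. If its density is also bounded below near the edge, then $F\le Ch^{5/2}$, and every order between these two bounds occurs.

Two questions remain open here. We do not know whether orders in $(2,5/2)$, which we obtained by tuning the trap, also occur for a full ball in the harmonic trap. We have also not treated gases whose support has gaps, for which (6) need not hold.
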